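# Following the Crowd: Optimizing the Performative Risk without Convexity or Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

A performatively optimal model has the smallest loss on the distribution that it induces. General methods for finding one with polynomially many samples need the performative risk to be convex, or need the population's response to be identifiable from data. We show that both requirements can be dropped. For every location-scale family with a nondegenerate baseline, an unknown base distribution and an arbitrary Lipschitz loss, an adaptive algorithm estimates the performative risk uniformly over all models, and hence finds a global optimum, from polynomially many samples. Without adaptivity, or without nondegeneracy, exponentially many samples can be necessary. The same algorithm handles nonlinear distribution maps whose average marginal response lies in a known $p$-dimensional space. There, accuracy $\Delta$ costs $\tilde O(p^2/\Delta^2)$ samples beyond those of supervised learning, whatever the size of the model class, and this rate is optimal up to logarithms.

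## 1 Introduction

A deployed predictor changes the population on which it is judged. Borrowers rearrange their finances around a credit score, and drivers reroute around a traffic forecast. Perdomo et al. [19] describe this feedback by a distribution map $\mathcal D(\cdot)$, which sends a model $\theta$ to the distribution of the data $z\in\mathbb R^m$ observed after its deployment. The loss that the learner actually suffers is the *performative risk*
$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;\theta).$$

Miller, Perdomo and Zrnic [17] asked when this risk can be minimized efficiently, and gave two answers. The first is a set of conditions that make it convex. Their main examples are the *location-scale families*
$$z\sim\mathcal D(\theta)\iff z\overset d=(\Sigma_0+\Sigma(\theta))z_0+\mu_0+\mu\theta,\tag{1}$$
where $\Sigma(\cdot)$ and $\mu$ are linear and $z_0$ follows a fixed base distribution. The second is a *two-stage* method: fit a model of the map from randomly chosen deployments, then optimize against the fitted model. They analyzed it for location families, where $\Sigma(\cdot)=0$, under strong convexity, and suggested that the principle should reach further.

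There is a basic obstacle to going further. The learner sees one crowd before a deployment and another crowd after it, and cannot match individuals between the two. A translation can be read off from the means, but a rotation of a symmetric population leaves no trace. If the population is nearly symmetric, the rotation may be almost invisible at most models and decisive at the best one. Since the base distribution is unknown and high-dimensional, there is also no likelihood to maximize.

This paper shows that the learner does not need to recover the response. It is enough to refute candidate responses that mispredict the risk. A gradual rollout of a single model turns each misprediction into a *linear* constraint on the truth.

### 1.1 Our Contributions

Our first result covers the class (1), with no convexity assumption and no restriction on the strength of performative effects.

**Theorem 1.1 (Informal).** *Let $\mathcal D(\cdot)$ be a location-scale family with $\theta\in\mathbb R^d$, in which $\Sigma_0,\Sigma,\mu_0,\mu$ and the base distribution are all unknown. Suppose that $\Sigma_0$ is invertible and $z_0$ has a bounded fourth moment. For any Lipschitz loss, $\mathrm{poly}(d,m)/\Delta^2$ samples suffice, up to logarithmic factors, to estimate $\mathrm{PR}$ within $\Delta$ at all models simultaneously, and so to find a $\Delta$-optimal model.*

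The conditioning of $\Sigma_0$ enters only through a logarithm, and the scale matrix may be singular at other models. The next result shows that the theorem cannot be obtained by the two-stage method, and that its nondegeneracy hypothesis cannot be removed.

**Theorem 1.2 (Informal).** *Every non-adaptive design needs $e^{\Omega(d)}$ samples on some well-conditioned location-scale family. If the scale matrix may be singular at every model, adaptive designs need $e^{\Omega(d)}$ samples too.*

The algorithm is not specific to (1). As a model is rolled out, individuals move. We call their average velocity, given their current position, the *marginal response*.

**Theorem 1.3 (Informal).** *Suppose that the marginal response is close to a member of a known $p$-dimensional linear class of well-behaved vector fields. For any base population and any Lipschitz loss, a $\Delta$-optimal model can be found from an ordinary supervised sample at the baseline and $\tilde O(p^2/\Delta^2)$ further samples. The order $p^2/\Delta^2$ is necessary.*

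If the baseline distribution is known, Theorems 1.1 and 1.3 also yield a simulator that is $\Delta$-close to $\mathcal D(\theta)$ in Wasserstein distance for every $\theta$. All of our guarantees concern samples, not running time.

### 1.2 Related Work

Much of the literature studies performative stability, which is a fixed-point notion and does not control the risk; see [10] for a recent general result and [15] for a survey. When the risk is convex, bandit convex optimization applies [17, 4]. Without convexity, gradient methods for parametric maps give local guarantees [12, 11]. Cyffers et al. [6] derive such gradients for push-forward maps.

The closest global results are those of Jagadeesan, Zrnic and Mendler-Dünner [13] and of Lin and Zrnic [16]. The former dispense with convexity. Their rates are exponential in the dimension for general Lipschitz maps, and polynomial for location families, whose parameter is recovered by regressing means. The latter extend the two-stage method to general parametric families, possibly misspecified. Their rates assume a fitting objective that is strongly convex at its minimizer, which is an identifiability condition. To our knowledge, no earlier work gives a polynomial global guarantee for nonconvex risks under (1), or under nonlinear responses that the data do not identify.

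Our elimination scheme follows a template from reinforcement learning: a simulation identity, a discrepancy that is bilinear in the unknowns, and an elliptical potential [14, 20, 2, 9]. Those works observe individual transitions. Here only marginal distributions are observed, and the bilinear structure has to be constructed. We also use barycentric spanners [3]. Weak forms of the continuity equation have been used to fit dynamics to population snapshots [21], with the aim of recovering the dynamics. The example in Proposition 2.2 adapts the hidden non-Gaussian direction of [8].

### 1.3 Additional Preliminaries

The model class $\Theta$ contains a *baseline* model $0$. The learner repeatedly chooses $\theta\in\Theta$ and receives a fresh sample from $\mathcal D(\theta)$. A *round* is a batch of deployments chosen before any of its samples is seen. A learner with a single round is *non-adaptive*. The *excess risk* of $\theta$ is $\mathrm{PR}(\theta)-\inf_\Theta\mathrm{PR}$.

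The loss is known and $L$-Lipschitz in $z$. We assume it is $C^1$ in $z$, which mollification achieves at arbitrarily small cost. Unmarked norms are Euclidean or operator norms, $C$ denotes a universal constant, and $\tilde O$ hides powers of logarithms. Suprema and selections are assumed measurable. We prove uniform estimates of $\mathrm{PR}$ with constant success probability. The pointwise median of $O(\log(1/\delta))$ independent runs raises it to $1-\delta$.

For location-scale families we assume the following, where the learner knows $K$ and $\kappa$.

- **(A1)** $\Theta$ is a convex subset of the unit ball of $\mathbb R^d$, and $\ell$ is also $L$-Lipschitz in $\theta$.
- **(A2)** $z_0$ has mean zero and identity covariance, and $\mathbb E\|z_0\|^4\le Km^2$. On $\Theta$, $\|\Sigma_0+\Sigma(\theta)\|\le1$ and $\|\mu_0+\mu\theta\|\le1$.
- **(A3)** $\|\Sigma_0^{-1}\|\le\kappa$.

The unit bounds are a choice of scale. After translating and rescaling $\Theta$, any model with an invertible scale matrix can serve as the baseline.

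## 2 Contrasting Two-Stage and Adaptive Designs

For location families, a random design recovers $\mu$ and with it the whole map. This fails as soon as the scale responds to the model, even if the base distribution is known.

**Proposition 2.1.** *For every odd $d\ge3$ there is a set of location-scale families on the unit ball of $\mathbb R^d$, with $m=2d$, a common base distribution, and scale matrices whose singular values lie in $[1/d,2]$, and there is a $d^{3/2}$-Lipschitz loss, such that the following holds. Every non-adaptive learner with $n\le\frac14(4/3)^d$ samples has excess risk at least $1/6$ with probability at least $1/4$ on one of these families.*

*Proof.* Identify $\mathbb R^{2d}$ with $\mathbb C^d$, and factor
$$1+is^d=\prod_{j=1}^d(1+b_js).$$
The roots lie on the unit circle, at angles that are odd multiples of $\pi/(2d)$. Hence $1/d\le|1+b_js|\le2$ for $s\in[-1,1]$.

Let $z_0=(e^{i\phi_j})_{j\le d}$, where the phases have density $1+\frac12\cos(\sum_j\phi_j)$ with respect to the uniform law on the torus. For a unit vector $u$, put $s=u^\top\theta$. The family $\mathcal D_u^+$ multiplies coordinate $j$ by $1+b_js$, and $\mathcal D_u^-$ multiplies it by $1+\bar b_js$.

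Both families give the same moduli $|z_j|$. Their phases $\psi_j$ have densities $1+\frac12\cos(\sum_j\psi_j\mp\varphi)$, where $\varphi=\arctan(s^d)$. These densities are at least $1/2$ and differ by at most $|\varphi|$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(\mathcal D_u^+(\theta)\,\|\,\mathcal D_u^-(\theta)\big)\le2s^{2d}.$$

Take $\ell(z)=\operatorname{Im}\prod_j\big(z_j/\max\{|z_j|,1/d\}\big)$. Each factor is $d$-Lipschitz and has modulus at most one, so $\ell$ is $d^{3/2}$-Lipschitz. The two risks are $\pm\frac14\sin\varphi$, and each has minimum $-1/(4\sqrt2)<-1/6$. No model has excess risk below $1/6$ under both signs. So the two failure probabilities sum to at least $1-\mathrm{TV}_u$, where $\mathrm{TV}_u$ is the total variation distance between the laws of the data.

For $u$ uniform on the sphere and $\|\theta\|\le1$,
$$\mathbb E_u(u^\top\theta)^{2d}\le\prod_{j=0}^{d-1}\frac{2j+1}{d+2j}\le(3/4)^d .$$
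The design does not depend on $u$, so Pinsker's and Jensen's inequalities give $\mathbb E_u\mathrm{TV}_u\le\sqrt{n(3/4)^d}\le1/2$. ∎

The phases above are pairwise independent and uniform. After rescaling by constants, these families therefore satisfy (A1)–(A3) with $K=1$ and $\kappa=O(1)$, and Theorem 4.3 solves them with polynomially many samples. The example also shows that fitting means and covariances is not enough: $\mathcal D_u^+$ and $\mathcal D_u^-$ share both at every model, yet their risks are opposite.

Adaptivity cannot overcome a scale matrix that is always singular.

**Proposition 2.2.** *For every $d\ge5$ there is a set of location-scale families with $m=d$ and a $\sqrt d$-Lipschitz loss, satisfying (A1) and (A2) with $K=O(1)$, such that the following holds. Every learner with $n$ samples has excess risk at least $1/3$ with probability at least $1-3(n+1)e^{-d/8}$ on one of these families.*

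*Proof.* Let $\Theta$ be the unit ball. For a unit vector $u$, let $x$ have density $1+\sin(\sqrt d\,u^\top x)$ with respect to $\mathcal N(0,I_d)$, and let $z=(\theta^\top x,0,\dots,0)$. Even moments of $x$ are Gaussian and its mean is $\sqrt d\,e^{-d/2}u$, so standardizing $x$ puts this family in the form (1) with (A2). Let $\ell(z)=-\sin(\sqrt d\,z_1)$.

For $\theta\ne0$ put $c=u^\top\theta/\|\theta\|$. The variable $y=z_1/\|\theta\|$ has density
$$1+e^{-d(1-c^2)/2}\sin(\sqrt d\,cy)$$
with respect to $\mathcal N(0,1)$. If $|c|\le1/2$, its law is within $e^{-3d/8}$ of $\mathcal N(0,1)$ in total variation, and $|\mathrm{PR}(\theta)|\le e^{-3d/8}$. Also $\mathrm{PR}(0)=0$, while $\mathrm{PR}(u)=-(1-e^{-2d})/2$. So any $\theta$ with $|c|\le1/2$, and $\theta=0$, has excess risk at least $1/3$.

Draw $u$ uniformly, and consider a reference run in which $x$ is exactly Gaussian. Its $n$ deployments and its output are independent of $u$, so each has $|c|>1/2$ with probability at most $2e^{-d/8}$. While $|c|\le1/2$, each real sample can be coupled to the reference sample except with probability $e^{-3d/8}$. A union bound finishes the proof. ∎

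## 3 Linear Structure of the Performative Risk

A *candidate* $M$ specifies, for each $\theta$, a map $\Phi_M^\theta$ that transports baseline data to its predicted position under $\theta$. Its predicted risk is
$$\mathrm{PR}_M(\theta)=\mathbb E_{z\sim\mathcal D(0)}\,\ell(\Phi^\theta_M(z);\theta).$$
This quantity can be estimated from baseline data alone, but it is highly nonlinear in $M$. We show that its errors can nevertheless be certified linearly.

**Definition 3.1.** A class $\mathcal M$ has a *witness* of dimension $p$, size $\sigma$ and bias $\beta$ if there are a map $\omega:\mathcal M\to\mathbb R^p$ and an element $M^\star\in\mathcal M$, unknown to the learner, with the following property. For each $(M,\theta)$, the learner can run an experiment that uses three samples and returns a random function $e:\mathcal M\to\mathbb R$, where $e(N)$ is affine in $\omega(N)$ and
$$\mathbb E\,e(M)=\mathrm{PR}(\theta)-\mathrm{PR}_M(\theta),\qquad|\mathbb E\,e(M^\star)|\le\beta,\qquad\mathbb E\sup_{N\in\mathcal M}e(N)^2\le\sigma^2.\tag{2}$$

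Thus $e$ nearly vanishes at $M^\star$ on average, and at $M$ it measures the misprediction. Taking $M=M^\star$ shows that $|\mathrm{PR}-\mathrm{PR}_{M^\star}|\le\beta$ everywhere.

### 3.1 Linear Marginal Responses

Here $\Theta$ is an arbitrary set. Each $\theta$ comes with a *rollout* $(\theta_t)_{t\in[0,1]}$ in $\Theta$ from $0$ to $\theta$, such as $\theta_t=t\theta$. We assume the following for every $\theta$.

- **(B1)** There is a random absolutely continuous path $(Z_t)$ with $Z_t\sim\mathcal D(\theta_t)$ and $\mathbb E\int_0^1\|\dot Z_t\|\,dt<\infty$. Also $\mathbb E\|Z_t-\mathbb EZ_t\|^2\le s^2$.

The *marginal response* is $u^\theta(z,t)=\mathbb E[\dot Z_t\mid Z_t=z]$. Such paths exist whenever $t\mapsto\mathcal D(\theta_t)$ is Lipschitz in the 2-Wasserstein distance [1, Chapter 8]. The learner never observes one.

The learner knows vector fields $v_\omega^\theta(z,t)$ that are affine in $\omega\in\Omega\subseteq\mathbb R^p$. They are continuous and have bounded continuous derivatives in $z$. Let $\Phi_t^{\omega,\theta}$ be the flow of $v^\theta_\omega$ from time $t$ to time $1$. Candidate $\omega$ uses the transport $\Phi_0^{\omega,\theta}$.

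- **(B2)** Every $\Phi_t^{\omega,\theta}$ is $B$-Lipschitz, and $\int_0^1\mathbb E\sup_\omega\|v_\omega^\theta(Z_t,t)\|^2\,dt\le\epsilon^2$.
- **(B3)** For some $\omega^\star\in\Omega$ not depending on $\theta$, $\int_0^1\mathbb E\|(u^\theta-v^\theta_{\omega^\star})(Z_t,t)\|\,dt\le\nu$.

Condition (B3) concerns only a conditional mean, so individuals at the same position may respond differently. Many values of $\omega$ may induce the same distribution map.

**Example 3.2.** Suppose that an agent at $x_0$ maximizes $\theta^\top x$ minus the Bregman divergence $D_h(x,x_0)$ of an unknown strongly convex $h$. Then $\nabla h(x)=\nabla h(x_0)+\theta$, and the marginal response is $\nabla^2h(x)^{-1}\theta$. So (B3) asks that the inverse Hessian be near the span of $p$ known matrix fields. Quadratic costs are the case of constant fields.

Alternatively, suppose that agents follow $\dot x=P(x)\nabla f(x)$ for one unit of time, where $f$ is the deployed score. Under the rollout $tf$, the marginal response is $P(x)\nabla f(x)$. Here $p$ counts only the parameters of $P$, even if $f$ is a large neural network.

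**Proposition 3.3.** *Under (B1)–(B3), $\Omega$ has a witness of dimension $p$, size $4LB(s+\epsilon+\nu)$ and bias $LB\nu$.*

*Proof.* Fix $(\omega,\theta)$ and drop the superscripts. The function $V_t(z)=\ell(\Phi_t(z);\theta)$ is $C^1$ and constant along the flow of $v_\omega$. Hence $\partial_tV_t+\nabla V_t^\top v_\omega=0$, and $\|\nabla V_t\|\le LB$. Differentiating $V_t(Z_t)$, integrating in $t$, and conditioning on $Z_t$ gives
$$\mathrm{PR}(\theta)-\mathrm{PR}_\omega(\theta)=\int_0^1\mathbb E_{z\sim\mathcal D(\theta_t)}\big[\nabla V_t(z)^\top(u-v_\omega)(z,t)\big]\,dt.\tag{3}$$
The right side involves only marginal distributions. Draw $\tau$ uniformly from $[0,1]$, take independent samples $z^0\sim\mathcal D(0)$, $z^1\sim\mathcal D(\theta)$ and $z\sim\mathcal D(\theta_\tau)$, and return
$$e(\omega')=\big[\ell(z^1;\theta)-V_0(z^0)\big]-\nabla V_\tau(z)^\top(v_{\omega'}-v_\omega)(z,\tau).$$
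This is affine in $\omega'$, and the first condition of (2) is immediate. The second follows from (3) and (B3).

The bracket has variance at most $2L^2B^2s^2$. By (3), its mean is at most $LB(2\epsilon+\nu)$ in absolute value. The supremum over $\omega'$ of the last term has $L^2$ norm at most $2LB\epsilon$. Adding these bounds gives the third condition. ∎

### 3.2 Location-Scale Families

The marginal response of (1) involves the inverse of the unknown scale matrix. It is not linear in the parameters, and it can blow up. A different witness is needed.

We first absorb the location into the scale. Put $k=m+1$ and $\xi=(z_0,1)$, and replace each observation $z$ by $(z,1)/2$. After multiplying $L$ by 2 and $\kappa$ by 4, we have
$$z=A(\theta)\xi,\qquad\mathbb E\,\xi\xi^\top=I_k,\qquad\mathbb E\|\xi\|^4\le Kk^2.$$
Here $A$ belongs to the class $\mathcal M$ of affine maps $M(\theta)=M^{(0)}+\sum_i\theta_iM^{(i)}\in\mathbb R^{k\times k}$ with $\|M(\theta)\|\le1$ on $\Theta$ and $\|M(0)^{-1}\|\le\kappa$. Candidate $M$ uses the transport $M(\theta)M(0)^{-1}$. We represent it by its Gram array
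$$\omega(M)=\big(M^{(i)}M^{(j)\top}\big)_{0\le i,j\le d}\in\mathbb R^p,\qquad p=k^2(d+1)^2 .$$

For $\lambda>0$ let $Q_M(\theta)=M(\theta)M(\theta)^\top+\lambda^2I$. A set $\mathcal N\subseteq\mathcal M$ is *$(\eta,\lambda)$-matched* if it contains $A$ and
$$Q_M(\theta)\preceq(1+\eta)\,Q_N(\theta)\qquad\text{for all }M,N\in\mathcal N,\ \theta\in\Theta.\tag{4}$$

**Proposition 3.4.** *For each $\eta\in(0,1/2]$ there is $\lambda\in(0,1)$, depending only on $k,\kappa,\eta$, with $\log(1/\lambda)\le Ck^3(k+\log(\kappa/\eta))$, such that every $(\eta,\lambda)$-matched set has a witness of dimension $p$, size $133Lk^{11/2}$ and bias $15Lk^3\eta$.*

The proof is in Appendix B.1 and rests on three observations.

1. Once second moments match, the discrepancy $O_t=M(t\theta)^{-1}A(t\theta)$ is nearly orthogonal. Its angular velocity $\dot O_tO_t^{-1}$ is then close to $\dot O_tO_t^\top$, which is *linear* in $\omega(A)$.
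2. The entries of $O_t$ are bounded rational functions of degree at most $k$. The total rotation is therefore polynomial in $k$, however badly conditioned the matrices are.
3. A bounded rational function returns to nearly the same value across a suitably chosen neighborhood of its poles. The rollout can therefore skip the singular times.

## 4 Optimization Algorithms

### 4.1 Elimination by Rollouts

Given baseline samples $z_1,\dots,z_{n_0}$, let $\widehat{\mathrm{PR}}_M(\theta)=\frac1{n_0}\sum_i\ell(\Phi_M^\theta(z_i);\theta)$. We call the sample *$\Delta$-accurate* if $\sup_{M,\theta}|\widehat{\mathrm{PR}}_M(\theta)-\mathrm{PR}_M(\theta)|\le\Delta$. This is uniform convergence under one fixed distribution, as in supervised learning.

> **Algorithm 1: Elimination by rollouts**
>
> For $r=1,\dots,R$:
> 1. Let $\mathcal M_r=\{M\in\mathcal M:\sum_{j<r}\|e_j(M)\|^2\le\Delta^2\}$.
> 2. Look for $M,M'\in\mathcal M_r$ and $\theta\in\Theta$ with $|\widehat{\mathrm{PR}}_M(\theta)-\widehat{\mathrm{PR}}_{M'}(\theta)|>12\Delta$. If there are none, return any $\hat M\in\mathcal M_r$.
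> 3. Run the experiments for $(M,\theta)$ and $(M',\theta)$, $b$ times each. Let $e_r:\mathcal M\to\mathbb R^2$ be the pair of averages.

**Theorem 4.1.** *Suppose that $\mathcal M$ has a witness of dimension $p$, size $\sigma$ and bias $\beta$. Let $0<\Delta\le\sigma$, and set*
$$R=\lceil Cp\log(2+p\sigma/\Delta)\rceil,\qquad b=\lceil1600R\sigma^2/\Delta^2\rceil.$$
*If $\beta\le\Delta/(3\sqrt R)$ and the baseline sample is $\Delta$-accurate, then with probability at least $0.98$ Algorithm 1 returns $\hat M$ with*
$$\sup_{\theta\in\Theta}|\widehat{\mathrm{PR}}_{\hat M}(\theta)-\mathrm{PR}(\theta)|\le14\Delta .$$
*It uses at most $6Rb$ samples besides the baseline sample.*

The proof is in Appendix B.2. Any minimizer of $\widehat{\mathrm{PR}}_{\hat M}$ has excess risk at most $28\Delta$. The returned candidate need not be close to $M^\star$.

### 4.2 Sample Complexity

Theorem 4.1 and Proposition 3.3 give the formal version of Theorem 1.3. Let $n_0(\Delta)$ be a sample size at which the baseline sample is $\Delta$-accurate with probability $0.99$.

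**Theorem 4.2.** *Assume (B1)–(B3), let $\sigma=4LB(s+\epsilon+\nu)$, and let $\Delta$ and $R$ be as in Theorem 4.1. If $LB\nu\le\Delta/(3\sqrt R)$, then with probability at least $0.97$, Algorithm 1 estimates $\mathrm{PR}$ uniformly within $14\Delta$. It uses $\tilde O(p)$ rounds and*
$$n_0(\Delta)+\tilde O\big(p^2\sigma^2/\Delta^2\big)$$
*samples.*

The complexity of $\Theta$ enters only through $n_0$, and those samples can be historical data. Misspecification $\nu$ costs $\tilde O(\sqrt p\,LB\nu)$ in accuracy.

For location-scale families we run elimination twice. The first pass matches second moments, and the second uses the witness of Proposition 3.4.

**Theorem 4.3.** *Assume (A1)–(A3) and let $0<\Delta\le L$. There is a learner that, with probability at least $0.96$, estimates $\mathrm{PR}$ uniformly on $\Theta$ within $14\Delta$ from*
$$\tilde O\big(K\,d^6m^{22}L^2/\Delta^2\big)$$
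*samples. The hidden factor is a fixed power of $\log(2dm\kappa L/\Delta)$.*

We have not optimized the exponents. Because the number of experiments does not depend on how many losses are considered, the whole map can be learned at once.

**Corollary 4.4.** *In the setting of Theorem 4.2 or 4.3, suppose that $\mathcal D(0)$ is known. With the same success probability and the same bound for $L=1$, omitting $n_0$, the learner can output a map $\hat{\mathcal D}$ with*
$$\sup_{\theta\in\Theta}W_1\big(\hat{\mathcal D}(\theta),\mathcal D(\theta)\big)\le14\Delta .$$

The loss, and any Lipschitz penalty on the induced distribution, may then be chosen after the experiments have ended. Finally, the rate in Theorem 4.2 is optimal, by the standard lower-bound argument for linear bandits [7].

**Proposition 4.5.** *For every $p\geq 1$ and $\Delta\le1/8$, there is a class satisfying (B1)–(B3) with $L=B=s=\epsilon=1$, $\nu=0$ and known $\mathcal D(0)$, on which every learner with $n\le p^2/(256\Delta^2)$ samples has worst-case expected excess risk at least $\Delta$.*

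The hard instances are location families, so the factor $1/\Delta^2$ in Theorem 4.3 is also necessary. The faster rate in [17] relies on strong convexity. The last three results are proved in Appendices B.3 and B.4.

## 5 Discussion and Future Work

These results support the program of [17], which is to model the distribution shift and optimize against the model, with two amendments. The design must be adaptive. The model must be judged by the distributions it predicts, because its parameters may never be recovered.

Several limitations remain. Step 2 of Algorithm 1 is an offline nonconvex search. Some computational hardness is unavoidable: even when the map is known, the example in [17, Proposition 2.1] on a polytope amounts to norm maximization, which is NP-hard [5]. It would be useful to know whether an oracle for minimizing $\widehat{\mathrm{PR}}_M$ is enough. The exponents in Theorem 4.3 are far from practical, and its treatment of nearly singular models relies on samples observed at high precision. We also bound the number of exploratory deployments but not the loss they incur, which matters when real people respond to them.

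The main structural question is how far the Gram-array argument extends. We do not know whether every bi-Lipschitz push-forward map that is linear in finitely many unknown parameters can be learned from polynomially many unpaired samples.

## A Background on Rational Functions

**Lemma A.1.** *Let $f$ be a ratio of real polynomials of degree at most $k$. If $|f|\le2$ on a finite union of intervals $T$, then $\int_T|f'|\le4k$.*

*Proof.* The integral equals $\int_{-2}^2\#\{t\in T:f(t)=y\}\,dy$ when $f$ is nonconstant, and such an $f$ takes each value at most $k$ times. ∎

The next lemma is in the spirit of the classical fact that a rational function of low degree cannot imitate a jump over many scales [18]. We need a version in which the excised set depends only on the denominator.

**Lemma A.2.** *Let $\eta\in(0,1]$ and $\kappa\ge1$, and put $\Lambda=16k\,100^k\kappa/\eta$ and $\rho_0=\Lambda^{-6k^2-3}$. Let $q$ be a real polynomial of degree at most $k$ whose complex roots have modulus at least $1/(2\kappa)$. Call $t\in[0,1]$ safe if it is at distance at least $\rho_0$ from every root. Then there is a set $T$ of safe points, determined by $q$, such that:*

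1. *$T$ is a union of at most $k+1$ disjoint closed intervals, $0\in T$, and $\max T\ge1-\eta$.*
2. *If $f=P/q$ with $\deg P\le k$, and $|f|\le2$ at all safe points, then the values of $f$ at the two ends of any gap of $T$ differ by at most $\eta$.*

*Proof.* **Choosing a scale.** Let $S$ consist of the roots, their real parts, and the point $1$. It has at most $3k^2$ pairwise distances. The intervals $(\rho/\Lambda,\rho\Lambda)$, for $\rho=\Lambda^{-2i-2}$ and $0\le i\le3k^2$, are disjoint, so one of them contains no such distance. Fix that $\rho$. Then $\rho/\Lambda\ge\rho_0$ and $\rho\Lambda\le1/\Lambda$. The set $S$ splits into clusters of diameter at most $\rho/\Lambda$ that are at least $\rho\Lambda$ apart.

**The set $T$.** In each cluster that contains both a root and a real point, choose a real center $c$, taking $c=1$ when possible. Obtain $T$ by removing the intervals $(c-\rho,c+\rho)$ from $[0,1]$.

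A root in any other cluster is at least $\rho\Lambda$ from its real part, so all points of $T$ are safe. Every center satisfies $|c|\ge1/(2\kappa)-\rho/\Lambda\ge\rho\Lambda$, and either $c=1$ or $|c-1|\ge\rho\Lambda$. This proves the first claim. It also shows that each gap has the form $(c-\rho,c+\rho)$ with $[c-\rho\Lambda,c+\rho\Lambda]\subseteq[0,1]$.

**Crossing a gap.** Let $j$ be the number of roots in the cluster of $c$, with multiplicity. Write $q(c+x)=a\,x^jU(x)$ with $a\ne0$ and
$$U(x)=\prod_{\zeta\text{ in the cluster}}\Big(1-\frac{\zeta-c}{x}\Big)\prod_{\text{other roots }\zeta}\Big(1-\frac{x}{\zeta-c}\Big).$$
Then $h(x)=f(c+x)U(x)$ is a Laurent polynomial $\sum_{i=-j}^{k-j}h_ix^i$. For $x\in J=[2\rho/\Lambda,\rho\Lambda/2]$, the point $c+x$ is safe and $|U(x)|\le(3/2)^k$. So $|h|\le2(3/2)^k$ on $J$.

By Lagrange interpolation at equally spaced nodes, a polynomial of degree at most $k$ that is bounded by $1$ on $[1,2]$ has coefficients at most $6^kk^k/k!\le(6e)^k$. Whenever $[r,2r]\subseteq J$, applying this to $y\mapsto y^jh(ry)$ gives
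$$|h_i|\,r^i\le2\cdot3^k(6e)^k\le100^k.$$
Take $r=\rho\Lambda/4$ for $i>0$, and $r=2\rho/\Lambda$ for $i<0$. This gives $|h_i|\rho^i\le4\cdot100^k/\Lambda$ for all $i\ne0$, so
$$|h(\rho)-h(-\rho)|\le8k\,100^k/\Lambda .$$
Finally, $|U(\pm\rho)-1|\le(1+1/\Lambda)^k-1\le2k/\Lambda$, and $c\pm\rho$ are safe. Hence $|f(c\pm\rho)-h(\pm\rho)|\le4k/\Lambda$, and
$$|f(c+\rho)-f(c-\rho)|\le8k(100^k+1)/\Lambda\le\eta.\qquad∎$$

## B Deferred Proofs

### B.1 The Witness for Location-Scale Families

*Proof of Proposition 3.4.* Take $\rho_0$ from Lemma A.2 and set $\lambda=\sqrt\eta\,(\rho_0/(2\kappa))^k$, which satisfies the stated bound. Let $\mathcal N$ be $(\eta,\lambda)$-matched and let $M^\star=A$. Fix $M\in\mathcal N$ and $\theta\in\Theta$. For $N\in\mathcal N$ write $N_t=N(t\theta)=(1-t)N_0+tN_1$.

**Step 1: near-orthogonality at safe times.** Let $q(t)=\det M_t$. Since $\|M_0^{-1}(M_1-M_0)\|\le2\kappa$, all roots of $q$ have modulus at least $1/(2\kappa)$. Let $T$ be the set given by Lemma A.2.

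For safe $t$ and any root $\zeta$, we have $|1-t/\zeta|\ge\rho_0/(1+\rho_0)\ge\rho_0/2$. All singular values of $M_t$ are at most one, so
$$\sigma_{\min}(M_t)\ge|q(t)|=|q(0)|\prod_\zeta|1-t/\zeta|\ge\kappa^{-k}(\rho_0/2)^k=\lambda/\sqrt\eta .$$
Put $O_t^N=M_t^{-1}N_t$ and $E=\lambda^2M_t^{-1}M_t^{-\top}$, so that $0\preceq E\preceq\eta I$. Conjugating (4) by $M_t^{-1}$ gives
$$(1-\eta)(I+E)\preceq O_t^NO_t^{N\top}+E\preceq(1+\eta)(I+E).$$
The matrices $OO^\top$ and $O^\top O$ have the same eigenvalues for any square $O$. So for all safe $t$ and all $N\in\mathcal N$,
$$\|O_t^{N\top}O_t^N-I\|\le2\eta,\qquad\|O_t^N\|\le2.\tag{5}$$
By Cramer's rule, each entry of $O_t^N$ has the form $P(t)/q(t)$ with $\deg P\le k$. Lemma A.1 then gives
$$\int_T\|\dot O_t^N\|_F\,dt\le4k^3.\tag{6}$$

**Step 2: a linear identity.** Define $\Gamma_t(N)=\dot O_t^NO_t^{N\top}$. This is the derivative in $t'$, at $t'=t$, of
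$$M_{t'}^{-1}\,N_{t'}N_t^\top\,M_t^{-\top}.$$
It is therefore linear in the four matrices $N_iN_j^\top$ with $i,j\in\{0,1\}$, which are themselves linear in $\omega(N)$. Also $\Gamma_t(M)=0$, because $O^M_t=I$.

Let $t_1=\max T$ and $g(w)=\ell(M_{t_1}w;\theta)$, which is $L$-Lipschitz. Write $O_t=O_t^A$, $w_t=O_t\xi$ and $\psi(t)=\mathbb E\,g(w_t)$. We use $\mathbb E\|H\xi\|\le\|H\|_F\le\sqrt k\|H\|$ for any matrix $H$.

- *Endpoints.* We have $\psi(t_1)=\mathbb E\,\ell(A_{t_1}\xi;\theta)$ and $\|A_1-A_{t_1}\|\le2\eta$, so $|\psi(t_1)-\mathrm{PR}(\theta)|\le2L\eta\sqrt k$. Since $\mathrm{PR}_M(\theta)=\mathbb E\,\ell(M_1O_0\xi;\theta)$, we likewise get $|\psi(0)-\mathrm{PR}_M(\theta)|\le4L\eta\sqrt k$.
- *Gaps.* By (5) and Lemma A.2, each entry of $O_t$ changes by at most $\eta$ across a gap. So $\psi$ changes by at most $Lk\eta$ across each of at most $k$ gaps.
- *Inside $T$.* Here $\psi'(t)=\mathbb E[\nabla g(w_t)^\top\dot O_t\xi]$, and $\dot O_t\xi-\Gamma_t(A)w_t=\dot O_t(I-O_t^\top O_t)\xi$. By (5) and (6), replacing $\dot O_t\xi$ by $\Gamma_t(A)w_t$ changes $\int_T\psi'$ by at most $8Lk^3\eta$.

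Summing these errors,
$$\Big|\mathrm{PR}(\theta)-\mathrm{PR}_M(\theta)-\int_T\mathbb E\big[\nabla g(w_t)^\top\Gamma_t(A)\,w_t\big]\,dt\Big|\le15Lk^3\eta.\tag{7}$$
The vector $w_t$ is observable: it has the law of $M_t^{-1}z$ for $z\sim\mathcal D(t\theta)$.

**Step 3: the experiment.** The functions $t\mapsto\Gamma_t(N)$ on $T$, for $N\in\mathcal N$, form a bounded subset of a vector space of dimension at most $4k^2$. Choose from this subset a basis $\Gamma(N^1),\Gamma(N^2),\dots$ of its span whose determinant is at least half the supremum in absolute value. By Cramer's rule, every $\Gamma(N)$ has coordinates in $[-2,2]$. Therefore
$$\pi(t):=1+2\sum_i\|\Gamma_t(N^i)\|_F\ \ge\ \sup_{N\in\mathcal N}\|\Gamma_t(N)\|_F .$$
By (5) and (6), $\Pi:=\int_T\pi\le65k^5$. The learner can compute $T$ and $\pi$ from $\mathcal N$, $M$ and $\theta$.

Draw $\tau\in T$ with density $\pi/\Pi$. Take independent samples $z^0\sim\mathcal D(0)$, $z^1\sim\mathcal D(\theta)$ and $z\sim\mathcal D(\tau\theta)$, put $w=M_\tau^{-1}z$, and return
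$$e(N)=\ell(z^1;\theta)-\ell(M_1M_0^{-1}z^0;\theta)-\frac{\Pi}{\pi(\tau)}\,\nabla g(w)^\top\Gamma_\tau(N)\,w .$$
This is affine in $\omega(N)$. The first condition of (2) holds because $\Gamma_\tau(M)=0$, and the second is (7). For the third, let $\xi^0,\xi^1,\xi$ be the base variables behind the three samples. By (5),
$$\sup_{N\in\mathcal N}|e(N)|\le L\|\xi^1\|+2L\|\xi^0\|+130Lk^5\|\xi\|,$$
and the right side has $L^2$ norm at most $133Lk^{11/2}$. ∎

### B.2 Analysis of Elimination

We use the following deterministic form of the elliptical potential argument.

**Lemma B.1.** *Let $e_1,\dots,e_R$ be maps from $\mathcal M$ to Euclidean spaces, each affine in $\omega(\cdot)\in\mathbb R^p$. Suppose that:*

1. *$\sum_{j\le R}\|e_j(M^\star)\|^2\le\alpha^2$;*
2. *for each $r\le R$, some $M_r$ satisfies $\sum_{j<r}\|e_j(M_r)\|^2\le\alpha^2$ and $\|e_r(M_r)\|\ge4\alpha$;*
3. *$\sum_{j\le R}\|e_j(M)\|^2\le H^2$ for all $M\in\mathcal M$.*

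*Then $R\le p\log_2(1+4pH^2/\alpha^2)$.*

*Proof.* Let $w_r=\omega(M_r)-\omega(M^\star)$, and let $p'\le p$ be the dimension of the span of these vectors. Choose a basis of maximal volume among the $w_r$. In this basis every $w_r$ has coordinates in $[-1,1]$. Let $X_j$ be the matrix of the linear part of $e_j$ on the span, and set
$$G_r=\frac{\alpha^2}{p'}I+\sum_{j<r}X_j^\top X_j .$$
Conditions 1 and 2 and the triangle inequality give $w_r^\top G_rw_r\le5\alpha^2$ and $\|X_rw_r\|^2\ge9\alpha^2$. So $G_r^{-1/2}X_r^\top X_rG_r^{-1/2}$ has an eigenvalue of at least $9/5$, and $\det G_{r+1}\ge2\det G_r$.

By condition 3, each diagonal entry of $G_{R+1}$ is at most $\alpha^2/p'+4H^2$. Hadamard's inequality now gives $2^R\le(1+4p'H^2/\alpha^2)^{p'}$. ∎

*Proof of Theorem 4.1.* In each round, consider four deviations of an average from its conditional mean: the first average at $M$, the second at $M'$, and both at $M^\star$. Summed over all rounds, their squares have expectation at most $4R\sigma^2/b\le\Delta^2/400$. By Jensen's inequality, $\sum_r\sup_N\|e_r(N)\|^2$ has expectation at most $2R\sigma^2$. By Markov's inequality, with probability at least $0.98$ the first sum is at most $\Delta^2/4$ and the second is at most $H^2:=200R\sigma^2$. We work on this event.

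First,
$$\Big(\sum_r\|e_r(M^\star)\|^2\Big)^{1/2}\le\Delta/2+\sqrt{2R}\,\beta\le\Delta,$$
so $M^\star$ is never eliminated.

Second, in a round that reaches step 3 we have $|\mathrm{PR}_M(\theta)-\mathrm{PR}_{M'}(\theta)|>10\Delta$. One of the two candidates therefore mispredicts $\mathrm{PR}(\theta)$ by more than $5\Delta$. By (2), that candidate has $\|e_r(\cdot)\|\ge4\Delta$.

If all $R$ rounds reached step 3, Lemma B.1 with $\alpha=\Delta$ would give
$$R\le p\log_2(1+800pR\sigma^2/\Delta^2),$$
which is false when $C$ is large enough. So the algorithm returns some $\hat M$, and for every $\theta$,
$$|\widehat{\mathrm{PR}}_{\hat M}-\mathrm{PR}|\le|\widehat{\mathrm{PR}}_{\hat M}-\widehat{\mathrm{PR}}_{M^\star}|+|\widehat{\mathrm{PR}}_{M^\star}-\mathrm{PR}_{M^\star}|+\beta\le14\Delta.\qquad∎$$

### B.3 The Algorithm for Location-Scale Families

*Proof of Theorem 4.3.* Let $p=k^2(d+1)^2$ and $\sigma=133Lk^{11/2}$, and take $R$ from Theorem 4.1. Set
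$$\eta=\frac{\Delta}{45Lk^3\sqrt R},\qquad\alpha=\eta/10,$$
and take $\lambda$ from Proposition 3.4.

**Matching second moments.** Let $R_1=\lceil Cp\log(pk/(\alpha\lambda))\rceil$ and $b_1=\lceil400R_1Kk^2/\alpha^2\rceil$. In round $r\le R_1$, consider the set
$$\Big\{M\in\mathcal M:\sum_{j<r}\|e_j(M)\|_F^2\le\alpha^2\Big\}.$$
If it satisfies (4), stop and call it $\mathcal N$. Otherwise choose two of its members and a model $\theta$ that violate (4). Draw $b_1$ samples from $\mathcal D(\theta)$, and set
$$\hat S=\frac1{b_1}\sum_iz_iz_i^\top+\lambda^2I,\qquad e_r(M)=\hat S^{-1/2}Q_M(\theta)\hat S^{-1/2}-I .$$
The map $e_r$ is affine in $\omega(M)$. We check the three conditions of Lemma B.1.

For condition 1, let $\hat\Xi_r=\frac1{b_1}\sum_i\xi_i\xi_i^\top$. Then $\mathbb E\|\hat\Xi_r-I\|_F^2\le Kk^2/b_1$, so $\sum_r\|\hat\Xi_r-I\|_F^2\le\alpha^2/4$ with probability at least $0.99$. Writing $Q=Q_A(\theta)$ and $W=Q^{-1/2}A(\theta)$, we have $\|W\|\le1$ and
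$$Q^{-1/2}\hat SQ^{-1/2}-I=W(\hat\Xi_r-I)W^\top .$$
The eigenvalues of $e_r(A)+I$ are the reciprocals of those of $Q^{-1/2}\hat SQ^{-1/2}$. On the event above, it follows that $\|e_r(A)\|_F\le2\|\hat\Xi_r-I\|_F$, and condition 1 holds with $M^\star=A$.

For condition 2, suppose that both chosen members had $\|e_r(\cdot)\|_F<4\alpha$. They would then satisfy (4) at $\theta$ with the factor $(1+4\alpha)/(1-4\alpha)\le1+\eta$, contrary to their choice.

Condition 3 holds with $H^2=4R_1k/\lambda^4$, since $\|e_r(M)\|\le2/\lambda^2$.

For large enough $C$, Lemma B.1 shows that this phase stops within $R_1$ rounds. The resulting set $\mathcal N$ contains $A$, so it is $(\eta,\lambda)$-matched.

**The baseline sample.** For $M\in\mathcal N$ and $z=A(0)\xi$, the transported point is $F\xi$ with $F=M(\theta)M(0)^{-1}A(0)$. By (5) at $t=0$, $\|F\|\le2$. It therefore suffices to have uniform convergence over the fixed class
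$$\{\xi\mapsto\ell(F\xi;\theta):\|F\|\le2,\ \theta\in\Theta\}.$$
We use the following standard bound [22, Example 19.7 and Corollary 19.35]. Suppose that $|f_a-f_{a'}|\le G\,\|a-a'\|$ pointwise, for $a,a'$ in a set that contains $0$ and lies in the ball of radius $r$ in $\mathbb R^D$. Then the expected supremum of the empirical deviations of $f_a-f_0$ on $n$ samples is at most $Cr\|G\|_{L^2}\sqrt{D/n}$.

Here $D=k^2+d$, $r=O(\sqrt k)$, $G=L(\|\xi\|+1)$, and $f_0$ is constant. So $O(L^2k^2(k^2+d)/\Delta^2)$ baseline samples are $\Delta$-accurate with probability at least $0.99$.

**Elimination by rollouts.** By Proposition 3.4, $\mathcal N$ has a witness of size $\sigma$ and bias $15Lk^3\eta=\Delta/(3\sqrt R)$. Running Algorithm 1 on $\mathcal N$ gives the claimed accuracy. The total failure probability is at most $0.04$.

**Counting samples.** The last phase uses $\tilde O(p^2k^{11}L^2/\Delta^2)$ samples. For the first phase, $R_1=\tilde O(pk^4)$ and $\alpha^{-2}=\tilde O(pk^6L^2/\Delta^2)$. It therefore uses
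$$R_1b_1=\tilde O(Kp^3k^{16}L^2/\Delta^2)=\tilde O(Kd^6m^{22}L^2/\Delta^2)$$
samples, which dominates the other terms. ∎

*Proof of Corollary 4.4.* In Algorithm 1, replace the index $\theta$ by a pair $(\theta,\ell)$, where $\ell$ ranges over all 1-Lipschitz $C^1$ functions of $z$. The witnesses of Propositions 3.3 and 3.4 have the same dimension, size, bias and reference element for every such $\ell$. The moment-matching phase does not involve the loss.

Since $\mathcal D(0)$ is known, we may take $\widehat{\mathrm{PR}}_M=\mathrm{PR}_M$. The proof of Theorem 4.1 then applies unchanged. Let $\hat{\mathcal D}(\theta)$ be the image of $\mathcal D(0)$ under $\Phi_{\hat M}^\theta$. In the location-scale case, map it back to $\mathbb R^m$ by dropping the last coordinate and doubling. Kantorovich–Rubinstein duality gives the claim. ∎

### B.4 The Lower Bound

*Proof of Proposition 4.5.* Let $\Theta$ and $\Omega$ both be the unit ball of $\mathbb R^p$. Take $\mathcal D(\theta)=\mathcal N(\omega^\top\theta,1)$, $\ell(z;\theta)=z$ and $v_\omega^\theta=\omega^\top\theta$. Conditions (B1)–(B3) hold with the stated constants.

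Put $a=8\Delta$ and draw $\omega$ uniformly from $\{\pm a/\sqrt p\}^p$. The excess risk of $\hat\theta$ is
$$a+\omega^\top\hat\theta\ \ge\ \frac a2\|\hat\theta+\omega/a\|^2\ \ge\ \frac a{2p}\,\#\{i:\omega_i\hat\theta_i\ge0\}.$$
Flipping the sign of $\omega_i$ changes the law of the transcript by a KL divergence of $(2a^2/p)\,\mathbb E_\omega\sum_{j\le n}\theta_{j,i}^2$, where $\theta_j$ is the $j$th deployment. Summed over $i$, these divergences are at most $2a^2n/p$.

By Pinsker's and Jensen's inequalities, the corresponding total variation distance, averaged over $i$ and $\omega$, is at most $a\sqrt n/p\le1/2$. So the expected number of coordinates with $\omega_i\hat\theta_i\ge0$ is at least $p/4$. The expected excess risk is then at least $a/8=\Delta$. ∎
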